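\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\qq}{\mathrm{q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sul}{\sigma_{u,\ell}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\title{\LARGE\bf Finite Sample Frequency Domain Identification\\ without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Tsiamis, Abdalmoaty, Smith and Lygeros proved that, under periodic excitation, the Empirical Transfer Function Estimate (ETFE) learns a frequency response at $M$ frequencies from $N_{\mathrm{tot}}$ samples with error of order $\sqrt{Md_u(d_u+d_y+\log M)/N_{\mathrm{tot}}}$, where $d_u,d_y$ are the input and output dimensions. Their theorem requires strict stability and independent experiments. We obtain the same rate with neither requirement. The system may be irrational and may have finitely many modes anywhere in the complex plane, driven by process noise and started from any state. Our estimator is an ETFE whose window is chosen by a convex program with no tuning parameter. Its error bound does not involve the number of these modes, the size of their transient, or a stability margin. The bound holds at frequency $\omega$ once the experiment length exceeds a constant times $\sum_i(1+|e^{j\omega}-\lambda_i|^{-1})$, where the $\lambda_i$ are the poles of the modes. We show that this length is necessary in general, and that under white Gaussian output noise, knowing the poles saves at most a constant factor. We also extend the $(\log N_{\mathrm{tot}}/N_{\mathrm{tot}})^{1/3}$ guarantee over all frequencies to unstable systems.
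\end{abstract}

\section{Introduction}
This paper concerns an \emph{unknown} discrete-time linear system
\begin{equation}\label{eq:system}
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+Ee_t,\\
y_t&=Cx_t+Fe_t+G_0(\qq)u_t+H_0(\qq)e_t,\qquad t\ge0,
\end{aligned}
\end{equation}
with input $u_t\in\real^{d_u}$, output $y_t\in\real^{d_y}$, white noise $e_t\in\real^{d_e}$, and shift operator $\qq u_t=u_{t+1}$. The filters $G_0(\qq)=\sum_{s\ge0}g_s\qq^{-s}$ and $H_0(\qq)=\sum_{s\ge0}h_s\qq^{-s}$ are stable and possibly irrational. The matrix $A\in\real^{n\times n}$, its dimension $n\ge 0$, and the initial state are arbitrary. The transfer functions from $u$ and from $e$ to $y$ are
\[
G(z)=C(zI-A)^{-1}B+G_0(z),\qquad H(z)=\underbrace{C(zI-A)^{-1}E+F}_{H_1(z)}+H_0(z).
\]
This is a discrete-time analogue of the Callier--Desoer class~\cite{callier}. Our aim is to learn $G(e^{j\omega})$ from a finite record.

The classical non-parametric tool for this task is the ETFE~\cite{ljung,pintelon}. Tsiamis, Abdalmoaty, Smith and Lygeros~\cite{tsiamis} bounded its error for finite samples when $n=0$, the experiments are independent, and the system and the noise are strictly stable. Their bound has a noise term and a transient term, the latter proportional to $\nm{G}_\star\triangleq\sum_s s\nm{g_s}$. Stability cannot be dropped for the ETFE. Its transient error is large for lightly damped systems and diverges for explosive ones.

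Later finite-sample work in the frequency domain has not removed this obstacle. Gonz\'alez et al.~\cite{gonzalez} derive exact distributions under multisine excitation, for stable systems in steady state. Honarpisheh and Sznaier~\cite{honarpisheh} exploit low order, given noisy samples of the frequency response. Local polynomial and local rational methods~\cite{schoukens,mckelvey} suppress transients well in practice, and behavioral methods~\cite{markovsky} remove them exactly from noiseless data. Damjanovic et al.~\cite{damjanovic} review the guarantees for behavioral methods and bound the error of a robust variant, noting that their bound does not give consistency. In the time domain, Markov parameters can be learned for marginally stable systems~\cite{simchowitz,bakshi} and for unstable systems under stabilizing feedback~\cite{altawaha}, with bounds that depend on norms of the system.

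\medskip\noindent This paper makes three contributions.\medskip

\textbf{Finite-sample guarantees without stability.} We extend the rate of~\cite[Th.~1]{tsiamis} to all systems~\eqref{eq:system}. The modes of $A$ contribute no transient term, no factor depending on $n$, and no additional logarithm. Only a tail of the impulse response of $G_0$ enters the bound. The data may come from a single trajectory, a case left open in~\cite{tsiamis}.

\textbf{Optimal experiment length.} The guarantee holds as soon as the experiment is longer than a constant times the sum of the inverse distances from $e^{j\omega}$ to the poles, plus a constant times $n$. We prove a matching lower bound. We also show that, under white Gaussian output noise, the estimator competes with methods that know the poles, and that a variant has the same asymptotic error as the ETFE of a stable system.

\textbf{Guarantees over all frequencies.} We extend the uniform bound of~\cite[Th.~3]{tsiamis} to unstable systems. It holds in the $\mathcal L_\infty$ norm if no pole lies on the unit circle, and in the chordal metric otherwise.

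Several ingredients come from earlier work. Our fitting criterion is a norm-constrained, matrix-valued form of the APES criterion of spectral analysis~\cite{stoica}. We compare a fitted filter with an ideal one by commuting the two, an idea from the adaptive denoising theory of Goldenshluger, Juditsky and Nemirovski~\cite{goldenshluger,juditsky}; see~\cite{ostrovskii} for recent results. That theory recovers an entire signal, and its bounds grow with the order and with the logarithm of the record length. Prefilters fitted by convex optimization also appear in~\cite{simchowitz,bakshi}. Our main technical step is the construction of the ideal window in Lemma~\ref{lem:window}. It adapts the multiplier technique of M\"untz--Sz\'asz theory~\cite{luxemburg} and combines it with Chebyshev's growth inequality to localize the noise.

\textbf{Notation.} We write $[M]=\{0,\dots,M-1\}$, $\TT$ for the unit circle, and $\nm\cdot$ for the Euclidean and operator norms. For a matrix function $\Psi$, let $\nm{\Psi}_\infty=\esssup_{z\in\TT}\nm{\Psi(z)}$. For a polynomial $w(z)=\sum_sw_sz^s$, $\nm w_1$ and $\nm w_2$ are the norms of its coefficient vector. The moving average of length $m$ is $\phi_m(z)=m^{-1}\sum_{s\in[m]}z^s$. The eigenvalues of $A$, with multiplicity, are $\lambda_1,\dots,\lambda_n$, and $\chi(z)=\prod_i(z-\lambda_i)$.

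\section{Problem formulation}
The conditions on the white noise and on the size of the input are those of~\cite{tsiamis}.

\begin{assumption}[Noise]\label{as:noise}
The vectors $e_t$, $t\in\mathbb Z$, are i.i.d.\ with mean zero and covariance $\sigma_e^2I$. They satisfy $\E\exp(a^\top e_t)\le\exp(K^2\nm a^2/2)$ for every $a\in\real^{d_e}$.
\end{assumption}

\begin{assumption}[Input Bound]\label{as:input}
We have $\nm{u_t}\le D_u$ for every $t\in\mathbb Z$.
\end{assumption}

The data consist of $d_u$ experiments $(u^{(i)}_t,y^{(i)}_t)_{t\in[N]}$, so that $N_{\mathrm{tot}}=d_uN$. Either their noise sequences $e^{(i)}$ are independent, or the experiments are consecutive blocks of a \emph{single trajectory}, in which case $e^{(i)}_t=e_{t+(i-1)N}$. The initial states and the inputs at negative times are unknown and may depend on the noise. Bold letters collect the experiments as columns, as in $\mathbf y_t=[\,y^{(1)}_t\ \cdots\ y^{(d_u)}_t\,]$.

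\subsection{Excitation Method}
The frequencies of interest correspond to the points $\zeta_\ell=e^{j2\pi\ell/M}$, $\ell\in[M]$. We use the same inputs as~\cite{tsiamis}.

\begin{assumption}[Excitation]\label{as:exc}
The inputs $\mathbf u_t$, $t\in[N]$, are fixed in advance and have period $M$, where $M<N$ divides $N$. For each $\ell\in[M]$, the matrix $\tilde U_\ell=M^{-1/2}\sum_{t\in[M]}\mathbf u_t\zeta_\ell^{-t}$ satisfies $\tilde U_\ell\tilde U_\ell^*\succeq\sul^2I$ for some $\sul>0$.
\end{assumption}

\subsection{Adaptive Empirical Transfer Function Estimate}
Set
\begin{equation}\label{eq:param}
R=\lfloor N/16\rfloor,\qquad S=4R,\qquad L=M\lfloor N/(2M)\rfloor,
\end{equation}
so that $L\ge N/3$ and $L+2S\le N$. Fix $\ell$. The ordinary ETFE of the $L$ samples starting at time $t$ is
\[
X_t=\frac{\sqrt M}{L}\sum_{s=t}^{t+L-1}\mathbf y_s\zeta_\ell^{-s}\,\tilde U_\ell^{-1},\qquad t=0,\dots,2S.
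\]
In noiseless steady state, every $X_t$ equals $G(\zeta_\ell)$. We therefore look for a weighted average of these estimates that changes as little as possible when it slides along the record. The admissible weights, or \emph{windows}, are the complex polynomials in
\[
\W=\big\{w:\ \deg w\le S,\ \ w(1)=1,\ \ \nm w_2\le2/\sqrt{S+1}\big\}.
\]
By Cauchy--Schwarz, $\nm w_1\le2$ on $\W$. For $w\in\W$ and $\Gamma\in\cplx^{d_y\times d_u}$, let
\[
X^w_t=\sum_{s=0}^Sw_sX_{t+s},\qquad J(w,\Gamma)=\Big(\frac1{S+1}\sum_{t=0}^S\nm{X^w_t-\Gamma}^2\Big)^{1/2}.
\]
The \emph{adaptive ETFE} $\hat G_\ell$ is defined by
\begin{equation}\label{eq:est}
(\hat w,\hat G_\ell)\in\operatorname*{arg\,min}_{w\in\W,\ \Gamma}J(w,\Gamma).
\end{equation}
A minimizer exists because $\W$ is compact and $J$ is coercive in $\Gamma$. For definiteness we take the one of least Euclidean norm. Problem~\eqref{eq:est} is a semidefinite program of size polynomial in $N,d_u,d_y$. It uses no information about the system, the noise, or the confidence level.

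\subsection{Objective}
\begin{problem}[Finite-Sample Identification without Stability]
Given $\delta\in(0,1)$, find $\epsilon_\ell$ such that, with probability at least $1-\delta$, we have $\nm{\hat G_\ell-G(\zeta_\ell)}\le\epsilon_\ell$ at all frequencies for which the experiment is long enough. The bound should hold for every $A$ and every initial state. Determine also how long the experiment must be.
\end{problem}

We constrain only the irrational part of the system.

\begin{assumption}[Irrational Part]\label{as:irr}
We have $\sum_s\nm{g_s}<\infty$ and $H_0\in\mathcal H_\infty$.
\end{assumption}

Every system covered by~\cite{tsiamis} satisfies this with $n=0$ and $F=0$, because a summable autocorrelation gives a bounded spectrum.

\section{Finite-sample guarantees for the adaptive ETFE}
Three quantities describe the system at the frequency $\zeta_\ell$:
\begin{align*}
\tau_\ell&\triangleq\sum_{i=1}^n\Big(1+\frac1{|\zeta_\ell-\lambda_i|}\Big),\qquad\qquad
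\nm{G_0}_{\star,N}\triangleq\sum_{s>N/16}\min\{s,N\}\nm{g_s},\\
\nu_\ell&\triangleq\inf_{p\in\mathbb N,\ p>2n}\Big\{\esssup_{z\in\TT,\ |z-\zeta_\ell|\le128p/N}\nm{H(z)}+2^{1-p}\nm{H_0}_\infty\Big\}.
\end{align*}
The first is the time needed to separate $\zeta_\ell$ from the poles, and the second is a tail of $\nm{G_0}_\star$. The third is the noise gain near $\zeta_\ell$. It never exceeds $\nm H_\infty$. It is finite once $N>128(2n+1)/\min_i|\zeta_\ell-\lambda_i|$, even if $H$ has poles elsewhere on $\TT$. If $\nm{H(\cdot)}$ is continuous at $\zeta_\ell$, then $\nu_\ell\to\nm{H(\zeta_\ell)}$ as $N\to\infty$.

\begin{theorem}[Adaptive ETFE Finite-Sample]\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:irr} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\ell\in[M]$ such that $N\ge128\,\tau_\ell$ satisfies
\begin{equation}\label{eq:main}
\nm{\hat G_\ell-G(\zeta_\ell)}\le\epsilon_\ell\triangleq
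\frac{48\nm{G_0}_{\star,N}D_u\sqrt{d_uM}}{\sul N}
+63\,\frac{K\nu_\ell}{\sul}\sqrt{\frac MN}\sqrt{d_y+d_u+\log\frac M\delta}.
\end{equation}
For a single prescribed $\ell$, one may replace $\log(M/\delta)$ by $\log(1/\delta)$.
\end{theorem}

For comparison, the bound of~\cite[Th.~1]{tsiamis} for the ETFE of a strictly stable system is
\begin{equation}\label{eq:old}
\frac{2\nm G_\star D_u\sqrt M}{\sul N}+\frac{\nm{\Phi_{v,N}}^{1/2}}{\sul}\sqrt{\frac MN}\Big(\sqrt{d_y}+c\frac{K^2}{\sigma_e^2}\sqrt{d_u+\log\frac M\delta}\Big),
\end{equation}
where $\Phi_{v,N}$ is the covariance of the discrete Fourier transform of the noise at $\zeta_\ell$. Under the assumptions of~\cite{tsiamis}, the spectrum $\sigma_e^2HH^*$ is Lipschitz. The choice $p=\lceil\log_2N\rceil$ and~\cite[Lem.~1]{tsiamis} then give $\sigma_e^2\nu_\ell^2=\nm{\Phi_{v,N}}+\mathcal O(\log N/N)$. Up to this correction, and for fixed $K/\sigma_e$, the noise terms of~\eqref{eq:main} and~\eqref{eq:old} agree within a constant factor.

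The transient term in~\eqref{eq:main} is $o(1/N)$ whenever $\nm{G_0}_\star<\infty$, and it does not involve $A$, $B$, $C$ or $x_0$.\footnote{The factor $\sqrt{d_u}$ comes from stacking $d_u$ columns. It is also needed in~\cite[Lem.~2]{tsiamis}: for $G=\qq^{-1}I$, the columns $(u^{(i)}_{-1}-u^{(i)}_{N-1})/\sqrt N$ of the transient can all equal one vector of norm $2D_u/\sqrt N$.} The estimator does not depend on how the system is split in~\eqref{eq:system}, so lightly damped modes may be placed in $A$ together with the unstable ones. For a rational system we may take $G_0$ constant and $H_0=0$. Then \emph{the transient term is zero}, and the error bound depends on the system only through $\nu_\ell$.

\begin{remark}
The window has to depend on the outputs. Let $d_u=d_y=1$ and consider an estimator $\sum_tc_ty_t$ with fixed coefficients, not all zero. This covers tapering and discarding initial samples. Choose $A=\lambda\in(0,1/2)$ with $\sum_tc_t\lambda^t\ne0$, take $C=1$, and let $x_0\to\infty$. The error is unbounded.
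\end{remark}

The proof of Theorem~\ref{thm:main} has four steps, which we state next. They hold for any integers $R\ge0$, $S=4R$ and $L\geq M$ such that $M$ divides $L$ and $L+2S\le N$. We fix $\ell$ such that $\zeta=\zeta_\ell$ is not an eigenvalue of $A$. All proofs are in the Appendix.

\subsection{Oracle inequality}
The fitted window is nearly as good as any other, for every realization of the data. In particular, no union bound over windows is needed.

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
For every $w\in\W$ and every $\Gamma$, we have $\nm{\hat G_\ell-\Gamma}\le4J(w,\Gamma)$.
\end{theorem}

Taking $\Gamma=G(\zeta)$, it remains to exhibit one good window. This window may depend on the unknown system.

\subsection{Deterministic transient}
Call $w\in\W$ \emph{annihilating} if it is divisible by $z^R\chi(\zeta z)$. In that case $H_w(z)\triangleq w(z/\zeta)H(z)$ is a bounded, non-causal filter, since the poles of $H_1$ cancel.

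\begin{lemma}[Deterministic Transient]\label{lem:transient}
If $w$ is annihilating, then for $t=0,\dots,S$,
\[
X_t^w-G(\zeta)=\sqrt M\,\zeta^{-t}V_t\tilde U_\ell^{-1}+T_t,
\]
where
\[
V_t=\phi_L(\qq/\zeta)H_w(\qq)\mathbf e_t,\qquad
\nm{T_t}\le\frac{4D_u\sqrt{d_uM}}{\sul L}\sum_{s>R}\min\{s,N\}\nm{g_s}.
\]
\end{lemma}

\subsection{Window construction}
The obvious factor $\chi(\zeta z)/\chi(\zeta)$ removes the modes, but it can amplify the noise exponentially in $n$. The next lemma shows that degree $\mathcal O(\tau_\ell)$ suffices to remove them with no amplification. The same window suppresses the noise at distant frequencies, including noise that drives modes on $\TT$.

\begin{lemma}[Annihilating Window]\label{lem:window}
Suppose that $8\tau_\ell<R+1$, and let $p>2n$ be an integer. There is an annihilating $w$ with $\nm w_\infty\le1$ and
\[
\nm{H_w}_\infty\le\esssup_{z\in\TT,\ |z-\zeta|\le8p/(R+1)}\nm{H(z)}+2^{1-p}\nm{H_0}_\infty.
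\]
\end{lemma}

\subsection{Noise concentration}
The criterion $J$ averages over window positions, so we only need to control a mean square. This avoids a factor $\log N$.

\begin{lemma}[Concentration of Noise]\label{lem:noise}
Let $\Psi$ be a deterministic, possibly complex and non-causal, $d_y\times d_e$ filter with $\nm\Psi_\infty\le\nu$. Let $\psi_0,\dots,\psi_S$ be deterministic scalar polynomials of degree less than $N$ with $\nm{\psi_t}_2\le\alpha$, and set $Z_t=\psi_t(\qq)\Psi(\qq)\mathbf e_0$. With probability at least $1-\delta$,
\[
\Big(\frac1{S+1}\sum_{t=0}^S\nm{Z_t}^2\Big)^{1/2}\le9K\alpha\nu\sqrt{d_y+d_u+\log(1/\delta)}.
\]
\end{lemma}

\section{Optimality}\label{sec:opt}
We first examine the condition $N\ge128\tau_\ell$. In Theorems~\ref{thm:lower} and~\ref{thm:instance}, the signals are scalar, $e_t$ is Gaussian with $K=\sigma_e$, and $E=0$, $F=1$, $H_0=0$. The input has period $M$ on all of $\mathbb Z$, and $\sul=|\tilde U_\ell|>0$ for all $\ell$. Given $(A,C)$, let $\mathcal S(A,C)$ be the family of such systems with arbitrary $B$ and $x_0$, and with $g_s=0$ for $s\ge M$. Fix $\ell$ and put
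\[
\varepsilon(N)=\frac{\sigma_e}{\sul}\sqrt{\frac MN}.
\]
On this family, Theorem~\ref{thm:main} gives error $\mathcal O(\varepsilon(N))$ at fixed confidence when $N\ge\max\{16M,128\tau_\ell\}$.

\begin{theorem}[Necessary Experiment Length]\label{thm:lower}
Let $\Delta_1,\dots,\Delta_m\in(0,1)$ and $\bar\tau=\sum_i1/\Delta_i$. There is a pair $(A,C)$ of order $2m$, with eigenvalues $(1-\Delta_i)\zeta_\ell^{\pm1}$ and $\bar\tau\le\tau_\ell\le4\bar\tau$, that has the following property. For every $N$ and every estimator $\tilde G$ based on $N$ samples, some system in $\mathcal S(A,C)$ satisfies
\[
\Pr\Big(|\tilde G-G(\zeta_\ell)|\ge\frac{\bar\tau}{eN}\cdot\frac{\varepsilon(N)}4\Big)\ge\frac14.
\]
If the $\Delta_i$ are equal, the factor $\bar\tau/(eN)$ may be raised to the power $m$.
\end{theorem}

Thus, for every such list of distances, the accuracy $\mathcal O(\varepsilon(N))$ can require $N$ of order $\tau_\ell$. For clustered poles, the error below this threshold is exponentially large in the order. These hard systems are stable, and their poles are known to the estimator.

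Some arrangements of poles may be easier than their distances suggest. The adaptive ETFE benefits from this automatically.

\begin{theorem}[Comparison with Known Poles]\label{thm:instance}
Let $(A,C)$ be any observable pair such that $\zeta_\ell$ is not an eigenvalue of $A$, and let $\rho\ge1$ be an integer. Suppose that some estimator, given $(A,C)$ and $N_0$ samples, has error less than $\rho\,\varepsilon(N_0)$ with probability greater than $3/4$ on every system in $\mathcal S(A,C)$. Then, on $\mathcal S(A,C)$, the conclusion of Theorem~\ref{thm:main} holds at $\ell$ with $63$ replaced by $126$, under the condition $N\ge128\rho^2N_0$ in place of $N\ge128\tau_\ell$.
\end{theorem}

We now return to the general system. The constant in~\eqref{eq:main} is large, but with a shorter adaptive part the window costs nothing asymptotically.

\begin{theorem}[No Asymptotic Loss]\label{thm:asymp}
Let Assumptions~\ref{as:noise}--\ref{as:irr} hold, and fix the system, $M$, one period of the inputs, and $\ell$. Suppose that $\tau_\ell<\infty$, that $\nm{G_0}_\star<\infty$, and that $H_0$ is continuous at $\zeta_\ell$. In place of~\eqref{eq:param}, use $R=\lfloor\sqrt N\rfloor$, $S=4R$ and $L=M\lfloor(N-2S)/M\rfloor$. Then, as $N\to\infty$, for any initial states,
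\[
\sqrt{N/M}\,\big(\hat G_\ell-G(\zeta_\ell)\big)-H(\zeta_\ell)\,\mathcal E_N\,\tilde U_\ell^{-1}\to0\quad\text{in probability},
\]
where $\mathcal E_N=N^{-1/2}\sum_{t\in[N]}\mathbf e_t\zeta_\ell^{-t}$.
\end{theorem}

This is also the first-order expansion of the ordinary ETFE of a strictly stable system.

\section{Estimation over all frequencies}
If $G$ has a pole on $\TT$, its $\mathcal L_\infty$ norm is infinite. A standard substitute is the chordal distance, which underlies the $\nu$-gap metric~\cite{vinnicombe}. For matrices $X,Y$ it equals $\nm{\Pi_X-\Pi_Y}$, where $\Pi_X$ is the orthogonal projector onto the graph $\{(a,Xa)\}$. It is at most $\nm{X-Y}$.

Let $\varrho$ be either the operator-norm distance or the chordal distance. Let $\Lambda$ be the Lipschitz constant of $\omega\mapsto G(e^{j\omega})$ with respect to $\varrho$, where $e^{j\omega}$ ranges over the points that are not eigenvalues of $A$. If $\nm{G_0}_\star<\infty$, then $\Lambda$ is always finite for the chordal distance (Appendix~\ref{app:unif}). It is also finite for the operator norm if $A$ has no eigenvalue on $\TT$.

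A few grid points may lie too close to a pole. We neutralize them with the metric median of Nemirovski and Yudin; see~\cite{hsu}. Fix an integer $\kappa\ge0$. Given $\omega$, consider the estimates $\hat G_\ell$ at the $2\kappa+1$ nearest grid points. For each one, find the smallest closed $\varrho$-ball centered there that contains at least $\kappa+1$ of them. Let $\hat G(e^{j\omega})$ be a center with the smallest radius. For $\kappa=0$ this is the nearest-neighbor rule of~\cite{tsiamis}.

\begin{theorem}[Guarantees over All Frequencies]\label{thm:unif}
Let Assumptions~\ref{as:noise}--\ref{as:irr} hold, with $M\ge2\kappa+2$ and $N\ge128nM$. Suppose that at most $\kappa$ distinct eigenvalues of $A$ are at distance less than $2/M$ from $\TT$. Let $\mathcal I$ be the set of $\ell$ such that $\min_i|\zeta_\ell-\lambda_i|\ge2/M$. With probability at least $1-\delta$,
\[
\sup_\omega\varrho\big(\hat G(e^{j\omega}),G(e^{j\omega})\big)\le\frac{3\pi(2\kappa+1)\Lambda}M+3\max_{\ell\in\mathcal I}\epsilon_\ell,
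\]
where the supremum omits the eigenvalues of $A$.
\end{theorem}

Suppose that $\nm{G_0}_\star$, $\Lambda$ and $\nm H_\infty$ are finite and that the $\sul$ are bounded below. Then $M\asymp(N/\log N)^{1/3}$ gives the rate $(\log N/N)^{1/3}$, which is what~\cite[Th.~3]{tsiamis} yields for strictly stable systems. The condition $\nm H_\infty<\infty$ allows process noise in every mode off the unit circle.

\section{An example}
Let $M=1$ and $u_t=1$, and consider $x_{t+1}=\lambda x_t+u_t$, $y_t=x_t+e_t$, with $x_0=0$ and standard Gaussian noise. The target is $G(1)=1/(1-\lambda)$. The ETFE has standard deviation $N^{-1/2}$ and bias
\[
-\frac{1-\lambda^N}{N(1-\lambda)^2}.
\]
For $\lambda=1-\Delta$ with $\Delta$ small, the bias dominates until $N$ is of order $\Delta^{-4}$. For $\lambda=1+\Delta$, it grows exponentially. In both cases, Theorem~\ref{thm:main} bounds the error of the adaptive ETFE by $63\sqrt{(2+\log(1/\delta))/N}$ as soon as $N\ge128(1+\Delta^{-1})$. The same bound holds for every $x_0$.

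\section{Conclusion and Future Work}
Finite-sample frequency response estimation does not require stability. With a fitted window, the rate of the ETFE is attained on a single trajectory, after a time set by the distances from the frequency of interest to the poles. The results assume exact linearity and exact arithmetic, which explosive systems will violate in long experiments. Their most direct use is therefore for lightly damped and marginally stable systems. Open questions include heavy-tailed noise, non-periodic inputs, and uniform chordal rates when process noise drives a mode on the unit circle. A numerical comparison with local rational methods also remains to be done.

\appendix
\section{Proof of Theorem~\ref{thm:oracle}}
Both $\sum_t\hat w_tX^w_t$ and $\sum_tw_tX^{\hat w}_t$ equal $\sum_{s,t}\hat w_tw_sX_{t+s}$. The coefficients of each window sum to one, so
\[
\hat G_\ell-\Gamma=\sum_{t=0}^S\hat w_t\,(X^w_t-\Gamma)-\sum_{t=0}^Sw_t\,(X^{\hat w}_t-\hat G_\ell).
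\]
Cauchy--Schwarz and the norm constraint in $\W$ give $\nm{\hat G_\ell-\Gamma}\le2J(w,\Gamma)+2J(\hat w,\hat G_\ell)$. By~\eqref{eq:est}, $J(\hat w,\hat G_\ell)\le J(w,\Gamma)$. \qed

\section{Proof of Lemma~\ref{lem:transient}}
Let $\tilde w(z)=w(z/\zeta)$. The definitions give
\begin{equation}\label{eq:filterform}
X_t^w=\sqrt M\,\zeta^{-t}\big(\phi_L(\qq/\zeta)\tilde w(\qq)\mathbf y_t\big)\tilde U_\ell^{-1}.
\end{equation}
Since $\chi$ divides $\tilde w$, the matrix
\[
Q(z)=\tilde w(z)(zI-A)^{-1}=\frac{\tilde w(z)}{\chi(z)}\operatorname{adj}(zI-A)
\]
is a polynomial of degree less than $S$. For $0\le t\le N-1-S$, the state equation yields
\[
\tilde w(\qq)\mathbf x_t=Q(\qq)(\qq I-A)\mathbf x_t=Q(\qq)(B\mathbf u_t+E\mathbf e_t).
\]
Hence $\tilde w(\qq)\mathbf y_t=G_w(\qq)\mathbf u_t+H_w(\qq)\mathbf e_t$, where $G_w=CQB+\tilde wG_0$ has absolutely summable coefficients and $G_w(\zeta)=G(\zeta)$. The initial states no longer appear.

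Let $\bar{\mathbf u}$ be the $M$-periodic extension of $(\mathbf u_t)_{t\in[N]}$ to $\mathbb Z$. The term $CQ(\qq)B\mathbf u_t$ involves only times in $[N]$. Therefore
\[
G_w(\qq)\mathbf u_t=G_w(\qq)\bar{\mathbf u}_t+\tilde w(\qq)\mathbf r_t,\qquad \mathbf r_t=\sum_{s>t}g_s(\mathbf u_{t-s}-\bar{\mathbf u}_{t-s}).
\]
Because $M$ divides $L$, we have $\phi_L(\qq/\zeta)\bar{\mathbf u}_t=M^{-1/2}\zeta^t\tilde U_\ell$. The scalar filter commutes with $G_w$, so
\[
\phi_L(\qq/\zeta)G_w(\qq)\bar{\mathbf u}_t=M^{-1/2}\zeta^tG(\zeta)\tilde U_\ell.
\]
For $t\le S$ we have $t+L-1\le N-1-S$, so these identities may be substituted into~\eqref{eq:filterform}. This gives the decomposition with
\[
T_t=\sqrt M\zeta^{-t}\big(\tilde w(\qq)\phi_L(\qq/\zeta)\mathbf r_t\big)\tilde U_\ell^{-1}.
\]
Now $w_s=0$ for $s<R$, $\nm w_1\le2$, and $\nm{\mathbf r_k}\le2D_u\sqrt{d_u}\sum_{s>k}\nm{g_s}$. Thus
\[
\nm{T_t}\le\frac{2\sqrt M}{\sul L}\sum_{k=R}^{N-1}\nm{\mathbf r_k}\le\frac{4D_u\sqrt{d_uM}}{\sul L}\sum_{s>R}\min\{s,N\}\nm{g_s}.\tag*{\qed}
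\]

\section{Proof of Lemma~\ref{lem:window}}
The argument does not use that the system is real. Replacing $\lambda_i$ by $\lambda_i/\zeta$ and $H(z)$ by $H(\zeta z)$, we may assume that $\zeta=1$. For $z=e^{j\xi}$ with $|\xi|\le\pi$, write $\eta=|\sin(\xi/2)|=|z-1|/2$.

\textbf{Step 1): moving averages.} We claim that
\begin{equation}\label{eq:dirichlet}
|\phi_m(z)|\le\frac1{m\eta},\qquad|\phi_m(z)|^2\le\Big(1+\frac{m^2-1}3\,\eta^2\Big)^{-1}.
\end{equation}
Both are trivial at $\xi=0$. Otherwise let $\theta=|\xi|/2$, so that $|\phi_m(z)|=|\sin m\theta|/(m\sin\theta)$. This gives the first bound. The second is trivial if $\sin m\theta=0$, and is otherwise equivalent to
\[
\frac{m^2}{\sin^2m\theta}-\frac1{\sin^2\theta}\ge\frac{m^2-1}3.
\]
If $m\theta\ge\pi$, then $\sin\theta\ge2/m$ and the left side is at least $3m^2/4$. If $m\theta<\pi$, use the expansion
\[
\frac1{\sin^2\theta}=\frac1{\theta^2}+b(\theta),\qquad b(\theta)=\sum_{k\ge1}\Big(\frac1{(k\pi-\theta)^2}+\frac1{(k\pi+\theta)^2}\Big).
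\]
The function $b$ increases on $[0,\pi)$ and $b(0)=1/3$. The left side equals $m^2b(m\theta)-b(\theta)$, which is at least $(m^2-1)b(\theta)\ge(m^2-1)/3$.

\textbf{Step 2): removing the modes.} Let $\Delta_i=|1-\lambda_i|$ and define
\[
f(z)=\prod_{i=1}^n\frac{(z-\lambda_i)(z^{-1}-\lambda_i)}{(1-\lambda_i)^2}.
\]
On $\TT$, the $i$-th factor equals $1+4\lambda_i\eta^2/(1-\lambda_i)^2$. Since $|\lambda_i|\le1+\Delta_i$,
\[
|f(z)|\le\Omega(\eta)\triangleq\prod_{i=1}^n(1+\beta_i\eta^2),\qquad\beta_i=4/\Delta_i+4/\Delta_i^2.
\]
Take $m_i=\lceil2+4/\Delta_i\rceil$. Then $(m_i^2-1)/3\ge\beta_i$ and $m_i\le4(1+1/\Delta_i)$. By~\eqref{eq:dirichlet},
\begin{equation}\label{eq:damp}
\prod_{i=1}^n|\phi_{m_i}(z)|^2\le1/\Omega(\eta).
\end{equation}
Consequently $\mu(z)=z^nf(z)\prod_i\phi_{m_i}(z)^2$ is a polynomial divisible by $\chi$, with $\mu(1)=1$ and $\nm\mu_\infty\le1$. Its degree is at most $2\sum_im_i\le8\tau_\ell<R+1$, hence at most $R$.

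\textbf{Step 3): the window.} Let $m=\lfloor R/p\rfloor+1$, so that $m\ge(R+1)/p$, and set
\[
w(z)=z^R\,\mu(z)\,\phi_m(z)^p\,\phi_{R+1}(z).
\]
Each of the four factors has degree at most $R$, equals one at $z=1$, and has modulus at most one on $\TT$. By Parseval's identity,
\[
\nm w_2\le\nm{\phi_{R+1}}_2=(R+1)^{-1/2}\le2/\sqrt{S+1}.
\]
So $w$ is annihilating and $\nm w_\infty\le1$.

\textbf{Step 4): growth outside an arc.} Let $0<r<1$, and let $P(\xi)=\sum_{|k|\le n}P_ke^{jk\xi}$ have matrix coefficients and satisfy $\nm{P(\xi)}\le1$ for $\eta\le r$. We claim that
\begin{equation}\label{eq:growth}
\nm{P(\xi)}\le(2\eta/r)^{2n}\qquad\text{for }\eta\ge r.
\end{equation}
Testing against unit vectors reduces the claim to scalar $P$. Chebyshev's inequality~\cite[Sec.~5.1]{borwein} implies that a real polynomial of degree at most $k$, bounded by one on $[-a,a]$, is bounded by $(2|v|/a)^k$ at every real $v$ with $|v|\ge a$. The same holds for complex polynomials, by multiplying by a unimodular constant and taking real parts.

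With $c=\cos(\xi/2)$ and $s=\sin(\xi/2)$, we have $e^{jk\xi}=(c+js)^{n+k}(c-js)^{n-k}$. Thus $P(\xi)=c^{2n}\tilde P(s/c)$ for a polynomial $\tilde P$ of degree at most $2n$. With $a=r/\sqrt{1-r^2}$, this polynomial is bounded by $(1-r^2)^{-n}$ on $[-a,a]$. For $r\le\eta<1$ we obtain
\[
|P(\xi)|\le c^{2n}(1-r^2)^{-n}\Big(\frac{2\eta}{ca}\Big)^{2n}=(2\eta/r)^{2n}.
\]
The case $\eta=1$ follows by continuity.

\textbf{Step 5): localizing the noise.} Let $r=4p/(R+1)$, so that the arc in the statement is $\{\eta\le r\}$ and $m\ge4/r$. Let $h$ be the essential supremum of $\nm H$ on this arc, which we may assume finite. On the arc, $\nm{wH}\le h$ almost everywhere. This finishes the proof if $r\ge1$.

Suppose that $r<1$. Since $\chi H_1$ is a polynomial of degree at most $n$, the function $fH_1$ is a trigonometric polynomial of degree at most $n$. On the arc, it is bounded by $\Omega(r)(h+\nm{H_0}_\infty)$. For $\eta>r$, the bounds \eqref{eq:dirichlet}, \eqref{eq:damp} and \eqref{eq:growth} give
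\[
\nm{wH_1}\le\frac{\Omega(r)}{\Omega(\eta)}\Big(\frac{2\eta}r\Big)^{2n}\Big(\frac r{4\eta}\Big)^p\big(h+\nm{H_0}_\infty\big)\le2^{-p}\big(h+\nm{H_0}_\infty\big),
\]
because $\Omega$ is nondecreasing and $p>2n$. Also $\nm{wH_0}\le4^{-p}\nm{H_0}_\infty$ there. The sum of these two bounds is at most $h+2^{1-p}\nm{H_0}_\infty$. \qed

\section{Proof of Lemma~\ref{lem:noise}}
We may assume that $\sigma\triangleq K\alpha\nu>0$.

\textbf{Step 1): fixed directions.} Fix $t$ and unit vectors $a\in\cplx^{d_y}$, $b\in\cplx^{d_u}$. Then $a^*Z_tb$ is a linear form in independent noise vectors. We claim that the squared norms of its coefficients sum to at most $\alpha^2\nu^2$. For independent experiments, Parseval's identity bounds this sum by $\sum_i|b_i|^2\alpha^2\nu^2$. For a single trajectory,
\[
a^*Z_tb=a^*\Psi(\qq)\bar\psi(\qq)e_0,\qquad\bar\psi(z)=\sum_{i=1}^{d_u}b_iz^{(i-1)N}\psi_t(z).
\]
The summands of $\bar\psi$ involve disjoint sets of powers, because $\deg\psi_t<N$. Hence $\nm{\bar\psi}_2\le\alpha$, and Parseval's identity again gives the claim.

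Let $Y=\operatorname{Re}(a^*Z_tb)$. Assumption~\ref{as:noise} applied to partial sums, followed by Fatou's lemma, gives $\E e^{\theta Y}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. Substitute $\theta=\xi/(\sqrt2\sigma)$ and average over an independent standard Gaussian $\xi$. This yields $\E e^{Y^2/(4\sigma^2)}\le\E e^{\xi^2/4}=\sqrt2$.

\textbf{Step 2): covering and averaging.} Let $d=d_y+d_u$. The unit sphere of $\cplx^k$ has a $1/4$-net with at most $81^k$ points, and $\nm{Z_t}\le2\max\operatorname{Re}(a^*Z_tb)$ when $a,b$ range over such nets~\cite[Sec.~4.4]{vershynin}. Thus $\E\exp(\nm{Z_t}^2/(16\sigma^2))\le\sqrt2\cdot81^d$ for every $t$. By convexity of the exponential, the same bound holds when $\nm{Z_t}^2$ is replaced by its average over $t$. Markov's inequality shows that, with probability at least $1-\delta$, this average is at most
\[
16\sigma^2\big(d\log81+\log\sqrt2+\log(1/\delta)\big)\le81\sigma^2\big(d+\log(1/\delta)\big).\tag*{\qed}
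\]

\section{Proof of Theorem~\ref{thm:main}}
Fix $\ell$ with $\tau_\ell<\infty$, write $\zeta=\zeta_\ell$, and let $w$ be any deterministic annihilating window. Theorem~\ref{thm:oracle} with $\Gamma=G(\zeta)$ and Lemma~\ref{lem:transient} give
\[
\nm{\hat G_\ell-G(\zeta)}\le4\max_t\nm{T_t}+\frac{4\sqrt M}{\sul}\Big(\frac1{S+1}\sum_{t=0}^S\nm{V_t}^2\Big)^{1/2}.
\]
Apply Lemma~\ref{lem:noise} with $\Psi=H_w$, $\psi_t(z)=z^t\phi_L(z/\zeta)$ and $\alpha=L^{-1/2}$. We have $L\ge N/3$ and $36\sqrt3<63$. Hence, with probability at least $1-\delta'$,
\begin{equation}\label{eq:general}
\nm{\hat G_\ell-G(\zeta)}\le\frac{48\nm{G_0}_{\star,N}D_u\sqrt{d_uM}}{\sul N}+63\frac{K\nm{H_w}_\infty}{\sul}\sqrt{\frac MN}\sqrt{d_y+d_u+\log\frac1{\delta'}}.
\end{equation}
Suppose that $N\ge128\tau_\ell$. Since $R+1>N/16$, we have $8\tau_\ell<R+1$ and $8p/(R+1)<128p/N$. For each $p>2n$, Lemma~\ref{lem:window} thus provides a window for which $\nm{H_w}_\infty$ is at most the expression in braces in the definition of $\nu_\ell$. The left side of~\eqref{eq:general} does not depend on $p$. The resulting events are therefore nested, and the bound holds with the infimum $\nu_\ell$, still with probability at least $1-\delta'$. Take $\delta'=\delta$ for one frequency. For all frequencies, take $\delta'=\delta/M$ and use a union bound. \qed

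\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the two-point method~\cite[Ch.~2]{tsybakov}. Suppose that the noiseless output records of two systems differ by at most $\sigma_e$ in Euclidean norm. The Kullback--Leibler divergence between their output laws is then at most $1/2$, and by Pinsker's inequality so is the total variation distance. If their values of $G(\zeta_\ell)$ differ by at least $2a$, every estimator therefore has error at least $a$ with probability at least $1/4$ under one of them.

\textbf{Step 1): a random delay.} Let $\mathsf T=\sum_{i=1}^m\mathsf T_i$, where the $\mathsf T_i$ are independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\Delta_i$. For $v>0$, we have $\E e^{-v\mathsf T_i}=\Delta_i/(e^v-1+\Delta_i)\le(1+v/\Delta_i)^{-1}$. Hence
\[
\Pr(\mathsf T\le N)\le e^{vN}\prod_{i=1}^m(1+v/\Delta_i)^{-1}.
\]
The choice $v=1/N$ gives $\Pr(\mathsf T\le N)\le\beta$ with $\beta=eN/\bar\tau$. If the $\Delta_i$ are equal, $v=m/N$ gives the same with $\beta=(eN/\bar\tau)^m$.

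Let $P$ be the $m\times m$ lower bidiagonal matrix with $P_{ii}=1-\Delta_i$ and $P_{i+1,i}=\Delta_i$. Then $\Pr(\mathsf T>t)=\mathbf 1^\top P^t[\,1\ 0\ \cdots\ 0\,]^\top$. Write $\zeta_\ell=e^{j\omega}$, let $O$ be the planar rotation by $\omega$, and set
\[
A=P\otimes O,\qquad C=\mathbf 1^\top\otimes[\,1\ \ 0\,].
\]
The eigenvalues of $A$ are $(1-\Delta_i)\zeta_\ell^{\pm1}$. In each pair, one is at distance $\Delta_i$ from $\zeta_\ell$ and the other is at distance at least $\Delta_i$. Hence $\bar\tau\le\tau_\ell\le4\bar\tau$.

\textbf{Step 2): two systems.} Both systems have $B=0$. The first has $G_0=0$ and $x_0=0$. For the second, let $\theta=\varepsilon(N)/\beta$ and $g_s=(\theta/M)\cos(\omega s)$ for $s\in[M]$. Then $G(\zeta_\ell)\in\{\theta/2,\theta\}$ and
\[
G_0(\qq)u_t=\theta b_t,\qquad b_t=M^{-1/2}\operatorname{Re}(\tilde U_\ell\zeta_\ell^t).
\]
Take $x_0=-\theta M^{-1/2}[\,1\ 0\ \cdots\ 0\,]^\top\otimes[\,\operatorname{Re}\tilde U_\ell\ \ \operatorname{Im}\tilde U_\ell\,]^\top$, so that $CA^tx_0=-\theta b_t\Pr(\mathsf T>t)$. The noiseless output of the second system is $\theta b_t\Pr(\mathsf T\le t)$. Its squared norm over $[N]$ is at most $\theta^2\beta^2N\sul^2/M=\sigma_e^2$. The two-point bound with $a=\theta/4$ completes the proof. \qed

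\section{Proof of Theorem~\ref{thm:instance}}
Write $\zeta=\zeta_\ell$ and consider the systems in $\mathcal S(A,C)$ with $B=0$. Their noiseless outputs are $\bar y_t=CA^tx_0+b_t$, where $b_t=G_0(\qq)u_t$. All Fourier coefficients of the input are nonzero, so $b$ ranges over all real $M$-periodic sequences. Let
\[
\hat b=\frac1M\sum_{t\in[M]}b_t\zeta^{-t}=M^{-1/2}G(\zeta)\tilde U_\ell,
\]
and let $\nm{\bar y}$ be the Euclidean norm over $[N_0]$. Compare such a system with the one having $G_0=0$ and $x_0=0$. The hypothesis and the two-point bound of Appendix~\ref{app:lower} show that $\nm{\bar y}\le\sigma_e$ implies $|G(\zeta)|<2\rho\,\varepsilon(N_0)$. By homogeneity,
\[
|\hat b|\le2\rho N_0^{-1/2}\nm{\bar y}.
\]
Thus $\operatorname{Re}\hat b$ and $\operatorname{Im}\hat b$ are well-defined linear functionals of $\bar y$, each of norm at most $2\rho N_0^{-1/2}$. Representing them by vectors, we get a complex polynomial $\gamma$ of degree less than $N_0$ such that
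\[
\sum_{t\in[N_0]}\gamma_t\bar y_t=\hat b,\qquad\nm\gamma_1\le\sqrt{N_0}\,\nm\gamma_2\le\sqrt8\,\rho.
\]
Taking $x_0=0$, and $b_t$ equal to the real and imaginary parts of $\zeta^t$, gives $\gamma(\zeta)=1$. Taking $b=0$ gives $C\gamma(A)=0$, and so $\gamma(A)=0$ by observability. For a single-output observable pair, the minimal polynomial of $A$ is $\chi$. Hence $\chi$ divides $\gamma$.

Now $R\ge8\rho^2N_0$. The polynomial $w(z)=z^R\gamma(\zeta z)\phi_{2R+1}(z)$ has degree at most $4R$ and satisfies $w(1)=1$. Each of its coefficients is a partial sum of $\sum_t\gamma_t\zeta^t$, divided by $2R+1$. At most $2R+1$ of these sums are complete, and they equal one. At most $2N_0$ others are nonzero, and they have modulus at most $\sqrt8\rho$. Therefore
\[
\nm w_2^2\le\frac{2R+1+16\rho^2N_0}{(2R+1)^2}\le\frac2{2R+1}\le\frac4{S+1},
\]
and $w$ is annihilating. Since $H=1$, we have $\nm{H_w}_\infty\le\nm w_1\le2=2\nu_\ell$. The result follows from~\eqref{eq:general}, which holds for every $B$. \qed

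\section{Proof of Theorem~\ref{thm:asymp}}
Write $\zeta=\zeta_\ell$. For large $N$, take $w$ from Lemma~\ref{lem:window} with $p=2n+1$. Then $\nm{H_w}_\infty$ stays bounded, and Lemma~\ref{lem:transient} gives $\max_t\nm{T_t}=\mathcal O(1/N)$. We have
\[
\zeta^{-t}V_t-V_0=\psi_t(\qq)H_w(\qq)\mathbf e_0,\qquad\psi_t(z)=\big((z/\zeta)^t-1\big)\phi_L(z/\zeta),
\]
and $\nm{\psi_t}_2\le\sqrt{2S}/L$ for $t\le S$. Theorem~\ref{thm:oracle} with $\Gamma=X_0^w$ and Lemma~\ref{lem:noise} show that $\hat G_\ell-X^w_0$ is of order $\sqrt S/N$ in probability. Hence
\[
\sqrt{N/M}\,\big(\hat G_\ell-G(\zeta)\big)-\sqrt N\,V_0\tilde U_\ell^{-1}\to0\quad\text{in probability}.
\]
Since $L/N\to1$ and $\mathcal E_L-\mathcal E_N\to0$ in mean square, it remains to show that $\sqrt LV_0-H(\zeta)\mathcal E_L\to0$. Each column of this matrix has second moment
\[
\frac{\sigma_e^2}{2\pi}\int_{-\pi}^\pi L|\phi_L(e^{j\xi})|^2\,\nm{H_w(\zeta e^{j\xi})-H(\zeta)}_{\mathrm F}^2\,d\xi,
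\]
where $\nm\cdot_{\mathrm F}$ is the Frobenius norm. The kernel $L|\phi_L|^2/(2\pi)$ integrates to one. By~\eqref{eq:dirichlet}, its mass on $|\xi|>N^{-3/4}$ is $\mathcal O(N^{-1/4})$, and the other factor is bounded there. For $|\xi|\le N^{-3/4}$, we have $|w(e^{j\xi})-1|\le2S|\xi|\to0$. By continuity of $H$ at $\zeta$, the other factor tends to zero uniformly on this interval. Hence the integral tends to zero. \qed

\section{Proof of Theorem~\ref{thm:unif}}\label{app:unif}
Distinct grid points are at distance at least $2\sin(\pi/M)\ge4/M$. Each eigenvalue is therefore closer than $2/M$ to at most one of them, and at most $\kappa$ indices lie outside $\mathcal I$. For $\ell\in\mathcal I$ we have $\tau_\ell\le n(1+M/2)\le nM$, so Theorem~\ref{thm:main} applies. We work on its event.

Fix $\omega$ and let $a=\pi(2\kappa+1)\Lambda/M+\max_{\ell\in\mathcal I}\epsilon_\ell$. The $2\kappa+1$ nearest grid points are within angle $\pi(2\kappa+1)/M$ of $\omega$. Hence at least $\kappa+1$ of their estimates are within $\varrho$-distance $a$ of $G(e^{j\omega})$. Call these estimates accurate. The ball of radius $2a$ around an accurate estimate contains all accurate estimates, so the selected ball has radius at most $2a$. It contains at least $\kappa+1$ of the $2\kappa+1$ estimates, and thus an accurate one. Its center is therefore within $3a$ of $G(e^{j\omega})$. \qed

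\medskip
Finally, we check that $\Lambda<\infty$ when $\nm{G_0}_\star<\infty$. In that case $G_0$ is continuously differentiable on $\TT$, which settles the operator norm when $A$ has no eigenvalue on $\TT$. For the chordal distance, write $C(zI-A)^{-1}B=P_1(z)P_2(z)^{-1}$ with right coprime polynomial matrices. Away from the eigenvalues, the graph of $G(z)$ is the column space of
\[
\Xi(z)=\begin{bmatrix}I&0\\G_0(z)&I\end{bmatrix}\begin{bmatrix}P_2(z)\\P_1(z)\end{bmatrix}.
\]
By coprimeness, $\Xi$ has full column rank on all of $\TT$. The projector $\Xi(\Xi^*\Xi)^{-1}\Xi^*$ is thus continuously differentiable on $\TT$, and hence Lipschitz.

\end{document}
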